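\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Cryptography Cannot Rescue Public Johnson--Lindenstrauss Sketches: Tight Bounds Against Efficient Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Johnson--Lindenstrauss (JL) projection lets a verifier compare a query with a centroid through a short sketch. Zero-knowledge routing would like that sketch to be fixed and public, but the query is then chosen by someone who knows it. Linear sketches fail in this setting. One may hope that a nonlinear cryptographic sketch retains JL compression against efficient attackers, as a collision-resistant hash does for equality. We prove, unconditionally, that none does. Against every sketch of a point of $\R^d$ with at most $\kappa d/c$ bits, where $\kappa>0$ is a constant, a polynomial-time attack finds one query within distance $r$ and another beyond distance $cr$ such that the far query is accepted almost as often as the near one. The attack uses only accept/reject answers. In Hamming space, with thresholds $r\le R\le0.49d$, it defeats every sketch of $\kappa r\log(d/R)$ bits. Sketches in the random-oracle model match both bounds, up to a constant factor and the length of one hash value. We deduce lower bounds for routing among $N$ centroids, an algorithmic law of robustness for random centroids, and memory lower bounds for norm estimation against efficient white-box attackers. The proof steers a random walk by a smoothed acceptance score whose Laplacian is small.
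\end{abstract}

\begin{IEEEkeywords}
Johnson--Lindenstrauss, public sketches, property-preserving hashing, adaptive attacks, zero-knowledge proofs, white-box streaming.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{routing} certificate is useful only if a dishonest sender cannot obtain one. In private semantic routing the sender holds an embedding $y\in\R^d$ and proves in zero knowledge (ZK) that it lies near a permitted centroid. A Johnson--Lindenstrauss (JL) projection \cite{jl} shrinks each of the $N$ centroids to $m=O(\log N)$ coordinates. Dey and Cherkaoui \cite{dc} propose to fix and publish the projection, generating it from a Pisot orbit, so that the circuit contains no randomness. Their distance guarantee concerns the known centroids, and they make no such claim for arbitrary inputs.

The sender, however, chooses $y$ after the circuit is published. A linear map has a kernel, so it will accept some very distant queries. The real question is whether any other public compression does better. Counting shows that every short sketch errs on some inputs, but that does not settle the matter, because the errors may be infeasible to find. A collision-resistant hash also errs on many pairs, and it is nevertheless a sound public test of equality. We ask whether distance has an analogous test.

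Boyle, LaVigne and Vaikuntanathan \cite{blv} formalized this goal as robust property-preserving hashing, and obtained constant-factor compression for gap Hamming distance under cryptographic assumptions. For an exact Hamming threshold there are nearly matching constructions and lower bounds \cite{fls,hltw}. Those lower bounds rest on the absence of a gap, whereas a gap is what makes JL compression possible. Closest to our Euclidean setting, Bogdanov \emph{et al.} \cite{brvv} give evidence that a rounded JL map is computationally robust on a bounded grid, with a distortion that grows with the compression. In the other direction, Hardt and Woodruff \cite{hw} efficiently attack every real linear sketch. Later attacks cover integer linear sketches \cite{glwyz} and composable cardinality sketches \cite{cnsss}, and all of them use the structure of the sketch. The white-box lower bounds for norm estimation of Ajtai \emph{et al.} \cite{ajtai} need no structure, but allow the attacker unbounded time. To our knowledge, no earlier result excludes a public cryptographic sketch of $d^{0.01}$ bits that estimates distances within a factor two.

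We exclude it, and we determine the correct size. There are four contributions. First, one polynomial-time attack defeats every Euclidean sketch with approximation factor $c$ and at most $\kappa d/c$ bits (Theorem~\ref{thm:euclid}). Second, the corresponding bound in Hamming space is $\kappa r\log(d/R)$, so even the widest gap saves only a logarithmic factor over an exact threshold (Theorem~\ref{thm:ham}). Third, the attack extends to whole routing tables and to data streams (Corollaries~\ref{cor:route} and~\ref{cor:stream}). Fourth, both bounds are attained in the random-oracle model (Section~\ref{sec:why}). The lower bounds assume nothing about how the sketch is computed.

\section{Construction}\label{sec:con}
A \emph{sketch of size $s\ge1$} of a point $x$ is a random variable $z$ consisting of a key and a digest. The key has any length and is independent of $x$. The digest has at most $s$ bits and is any randomized function of the key and $x$. A \emph{test} receives $z$ and a query $y$, and accepts with probability $F(z,y)$. It uses fresh coins and keeps no state between calls. It should accept when $y$ is within distance $r$ of $x$, and reject when the distance exceeds $R$. Since the test sees all of $y$, the model includes every rule that compares a sketch of $x$ with a sketch of $y$.

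The point $x$ will be uniform on a grid. The attacker knows $x$ and may call the test; if $z$ is public, it simply runs the test itself. The only property of $z$ that we use is the mutual-information bound
\begin{equation}\label{eq:info}
I(x;z)\le s .
\end{equation}
Entropies are in nats, $\norm{\cdot}$ is the Euclidean norm, and $C$ denotes absolute constants. Throughout, $d\ge2$, $A\ge4$ is a constant that sets the accuracy of the attack, and
\[
\beta=As,\qquad \eta=d^{-6}/A .
\]

\subsubsection*{The score}
We work on $\Gamma=(\Z/q\Z)^d$ with $2\le q\le d^8$, and $x$ is uniform on $\Gamma$. An \emph{instruction} is a pair $(g,b)$ with $g\in\{\pm e_1,\dots,\pm e_d\}$ and $b\in\{0,1\}$. It asks for the step $bg$. Let $U$ be the uniform law on the $4d$ instructions, and let $Pf(y)=\E_Uf(y+bg)$. Instructions are \emph{fresh} if they are drawn from $U$ independently of everything else. For an integer $\tau\ge1$, let $\xi_\tau\in\Z^d$ be the sum of the steps of $t$ fresh instructions, where $t$ is itself uniform on $\{0,\dots,\tau-1\}$. The \emph{score} of a function $f:\Gamma\to[0,1]$ at scale $\tau$ is
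\[
u(y)=\E f(y+\xi_\tau)=\frac1\tau\sum_{t<\tau}P^tf(y).
\]
The random length makes the discrete Laplacian telescope:
\begin{equation}\label{eq:lap}
|Pu-u|=|P^\tau f-f|/\tau\le1/\tau .
\end{equation}

Each $f$ below is an average of values of $F(z,\cdot)$ or of $1-F(z,\cdot)$, so one call gives a $\{0,1\}$-valued sample with mean $u(y)$. The attacker replaces $u(y)$ by the mean $\hat u(y)$ of $M$ samples, computed when first needed and then stored. For the analysis we may suppose that the whole table $\hat u$ was drawn in advance. Given $z$, it is independent of $x$.

We use $O(\log d)$ tables with $q^d$ entries each. By Hoeffding's inequality, some $M$ polynomial in $d$ makes all entries accurate to $\eta$ except with probability $1/A$. We therefore analyze the run in which each entry is clipped to $[u(y)-\eta,u(y)+\eta]$. It differs from the true run with probability at most $1/A$, which we account for in the theorems. After clipping,
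\begin{equation}\label{eq:table}
0\le\hat u\le1,\qquad|\hat u-u|\le\eta,\qquad|P\hat u-\hat u|\le2/\tau .
\end{equation}

\subsubsection*{Steering}
The input is a table $\hat u$, a point $Y_0$, and instructions $\iota=(g_t,b_t)_{t=1}^T$, which need not be fresh. At position $y$, with instruction $(g,b)$, put
\[
\delta=\beta\big(\hat u(y+g)-\hat u(y)\big),\qquad\theta=\tanh(|\delta|/2).
\]
The instruction is \emph{unfavorable} if $b=1$ and $\delta<0$, or if $b=0$ and $\delta>0$. An unfavorable instruction is \emph{overridden} with probability $\theta$, using an independent coin: $b$ is replaced by $1-b$. The resulting step is then taken. The final position is
\begin{equation}\label{eq:corr}
Y_T=Y_0+\textstyle\sum_tb_tg_t+a ,
\end{equation}
where the $b_t$ are the original bits and the \emph{correction} $a\in\Z^d$ has one term $\pm g_t$ for each override. With a fresh instruction, the probability of moving, given $g$, is $\sigma(\delta)=1/(1+e^{-\delta})$. This is Barker's sampling rule \cite{barker}, coupled to the free walk.

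Walking through an acceptance region by means of yes/no answers is a familiar heuristic against classifiers \cite{brendel}. Provable steering appears in computational concentration of measure \cite{emm}, where the running time is polynomial in the inverse measure of the target set. Here the accepted set may have measure $2^{-s}$, so a different analysis is needed.

\section{Theory}
Let $Z$ consist of $z$ and all the tables. For a random variable $X$ with values in a finite set $\mathcal X$, define its \emph{deficiency}
\[
D(X)=\ln|\mathcal X|-H(X\mid Z)\ge0 .
\]
By \eqref{eq:info}, $D(x)=I(x;Z)=I(x;z)\le s$. Appending fresh instructions to $X$, or applying a bijection, leaves $D$ unchanged.

\begin{lemma}[Steering preserves the score]\label{lem:score}
For any joint law of $(Z,Y_0,\iota)$,
\[
\beta\,\E\hat u(Y_T)-D(Y_T)\ge\beta\,\E\hat u(Y_0)-D(Y_0,\iota).
\]
In particular, if $Y_0=x$ and the instructions are fresh, then for every $T$
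\begin{equation}\label{eq:keep}
\E u(Y_T)\ge\E u(x)-2/A .
\end{equation}
\end{lemma}
\begin{proof}
Fix $Z$ and let $\pi$ be the law on $\Gamma$ proportional to $e^{\beta\hat u}$. Since $\sigma(\delta)=e^\delta\sigma(-\delta)$, a step with a fresh instruction is reversible for $\pi$. The channel $(Y_0,\iota)\mapsto Y_T$ therefore maps $\pi\otimes U^{\otimes T}$ to $\pi$. By data processing, the relative entropy of $Y_T$ with respect to $\pi$ is at most that of $(Y_0,\iota)$ with respect to $\pi\otimes U^{\otimes T}$. Expand both sides, cancel the normalizing constant of $\pi$, and average over $Z$. This is the first claim. For the second, use $D(Y_T)\ge0$, $D(x,\iota)\le\beta/A$ and $2\eta\le1/A$.
\end{proof}
The walk can lose score only by gaining entropy. Given the sketch, the starting point is already within $s$ of maximal entropy, so little score can be lost however long the walk runs. No mixing is required. What remains is to show that the walk is not trapped near its starting point.

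\begin{lemma}[The correction is small]\label{lem:corr}
Let $W=\beta T(1+T/\tau)$.
(a) If the instructions are fresh, the expected number of overrides is at most $\sqrt W$.
(b) If $|\delta|\le1$ for all $y$ and $g$, and $D(Y_0,\iota)\le2\beta$, then
\[
\E\norm a\le C\big(\beta+\sqrt{W/d}+W^{1/4}\big).
\]
\end{lemma}
\begin{proof}
Condition on the past before step $t$, meaning $Z$, $Y_0$, and the earlier instructions and coins. Let $\varphi(g,b)$ be the expected increase of $\beta\hat u$ under instruction $(g,b)$, so that $|\varphi|\le|\delta|$. Write $\E_g$ for the uniform average over $g$. When $\delta\ne0$, exactly one value of $b$ is unfavorable, and overriding it gains $|\delta|$. By \eqref{eq:table},
\begin{equation}\label{eq:gain}
\E_U\varphi=\beta(P\hat u-\hat u)(y)+\tfrac12\E_g|\delta|\theta\ge-\frac{2\beta}\tau+\tfrac12\E_g|\delta|\theta .
\end{equation}
The total increase of $\beta\hat u$ over all steps is at most $\beta$.

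(a) Since $|\delta|\ge2\theta$, summing \eqref{eq:gain} gives $\sum_t\E\,\E_g\theta^2\le\beta(1+2T/\tau)$. Step $t$ is overridden with conditional probability $\frac12\E_g\theta$, and Cauchy--Schwarz gives the claim.

(b) Let $p_t$ be the conditional law of the $t$-th instruction, let $k_t$ be its relative entropy with respect to $U$, and let $v_t=\E_g\delta^2$. The coins are independent of $(Z,Y_0,\iota)$, so the chain rule gives
\[
\textstyle\sum_t\E k_t=T\ln(4d)-H(\iota\mid Z,Y_0)\le D(Y_0,\iota)\le2\beta .
\]
For $|\delta|\le1$ we have $\theta\ge\frac25|\delta|$, so $\E_U\varphi\ge-2\beta/\tau+v_t/5$. The variational inequality for relative entropy, with $e^w\le1+w+w^2$ for $|w|\le1$, gives
\[
-\frac{\E_{p_t}\varphi}{10}\le k_t+\ln\E_Ue^{-\varphi/10}\le k_t-\frac{\E_U\varphi}{10}+\frac{v_t}{100}.
\]
Hence $\E_{p_t}\varphi\ge-2\beta/\tau+v_t/10-10k_t$. Summing over $t$,
\begin{equation}\label{eq:V}
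V:=\textstyle\sum_t\E v_t\le210\,\beta(1+T/\tau).
\end{equation}

Let $a_t$ be the contribution of step $t$ to $a$. Split $p_t$ as $\min(p_t,2U)+(p_t-2U)_+$. The second part has mass at most $k_t$, because $(w-2)_+\le w\ln w-w+1$ for $w\ge0$. The first gives each instruction mass at most $1/(2d)$. Since $\theta\le|\delta|/2$,
\begin{align*}
\norm{\E[a_t\mid\text{past}]}&\le k_t+\frac1{2d}\Big(2\sum_g\theta^2\Big)^{1/2}\le k_t+\sqrt{v_t/d},\\
\E[\norm{a_t}^2\mid\text{past}]&\le k_t+\E_g\theta\le k_t+\sqrt{v_t}.
\end{align*}
Write $a$ as the sum of the conditional means plus a martingale. Orthogonality of the martingale increments and Cauchy--Schwarz give
\[
\E\norm a\le2\beta+\sqrt{TV/d}+\big(2\beta+\sqrt{TV}\big)^{1/2}.
\]
Now apply \eqref{eq:V} and $\beta\ge1$.
\end{proof}
This is where \eqref{eq:lap} matters. A free step loses only $O(1/\tau)$ of the score on average, every override gains some, and the score cannot exceed one. Overrides must therefore be rare.

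Part (b) also allows instructions that are correlated with the sketch. The attacker can thus walk away from $x$ and then steer on the way back, carrying home the answer that the test gives at a distance.

\begin{lemma}[Retracing brings an answer closer]\label{lem:back}
Let $\beta\le d$ and $\tau_0=d^5$. Suppose that $|f(y+g)-f(y)|\le1/(2d)$ for all $y$ and $g$. In polynomial time the attacker finds $a\in\Z^d$ with $\norm a_\infty\le2\tau_0$ and
\[
\E f(x+a)\ge\E f(x+\xi_{\tau_0})-3/A,\qquad\E\norm a\le CAd^2\sqrt s .
\]
\end{lemma}
\begin{proof}
Put $\tau_j=\lceil\tau_{j-1}/A^j\rceil$, and stop at the first $J$ with $\tau_J=1$. The scales at least halve, so $J\le5\log_2d$ and $\sum_j\tau_j\le2\tau_0$. Let $u_j$ be the score of $f$ at scale $\tau_j$; in particular $u_J=f$. Each $u_j$ inherits the Lipschitz bound of $f$, so for every table $|\delta|\le\beta(1/(2d)+2\eta)\le1$.

Start from $X_0=x$. In round $j=1,\dots,J$, draw $t$ uniformly from $\{0,\dots,\tau_{j-1}-1\}$, draw $t$ fresh instructions $(g_i,b_i)$, and put $X'=X_{j-1}+\sum_ib_ig_i$. Then steer from $X'$, using the table $\hat u_j$ and the opposite instructions $\iota'=(-g_i,b_i)_{i\le t}$. Call the result $X_j$. By \eqref{eq:corr}, $X_j=X_{j-1}+a^{(j)}$, where $a^{(j)}$ is the correction of this round. The output is $a=\sum_ja^{(j)}$, and $\norm a_\infty\le2\tau_0$.

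Given $t$, the pair $(X',\iota')$ is a bijective image of $X_{j-1}$ and fresh instructions. Thus $D(X',\iota')=D(X_{j-1})$. The smoothing operators commute, and \eqref{eq:lap} gives $|P^nu_{j-1}-u_{j-1}|\le n/\tau_{j-1}$. The mean length of $\xi_{\tau_j}$ is $(\tau_j-1)/2\le\tau_{j-1}A^{-j}/2$, so
\[
\E u_j(X')=\E u_{j-1}(X_{j-1}+\xi_{\tau_j})\ge\E u_{j-1}(X_{j-1})-\tfrac12A^{-j}.
\]
Let $\Phi_j=\E u_j(X_j)-D(X_j)/\beta$. Apply Lemma~\ref{lem:score} for each $t$ and average. Forgetting $t$ can only decrease the deficiency of $X_j$, so $\Phi_j\ge\Phi_{j-1}-\frac12A^{-j}-2\eta$. Since $\Phi_0\ge\E u_0(x)-1/A$ and $2J\eta\le1/A$,
\[
\Phi_j\ge\E u_0(x)-3/A\qquad(0\le j\le J).
\]
The case $j=J$ proves the bound on $\E f(x+a)$. It also follows that $\Phi_j\ge-1$, and hence $D(X_j)\le2\beta$, for every $j$.

Lemma~\ref{lem:corr}(b) therefore applies in round $j$, for each $t$, with $W\le2\beta n_j$, where $n_j=A^j\tau_{j-1}$. For $1\le j<J$ we have $\tau_j\ge2$, so $\tau_j\le2\tau_{j-1}/A^j$ and $n_{j+1}\le2A^{1-j}n_j$. Hence $n_j\le2^{3-j}A\tau_0$. Put $\rho=(\beta A\tau_0/d)^{1/2}=Ad^2\sqrt s$. Summing the geometric series,
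\[
\E\norm a\le C\big(J\beta+\rho+(d\rho^2)^{1/4}\big).
\]
Since $\rho\ge d^2$ and $\beta\le d$, this is $O(\rho)$.
\end{proof}

\begin{theorem}[Every short Euclidean sketch is broken]\label{thm:euclid}
For each $\gamma\in(0,1)$ there is $\kappa>0$ with the following property. Let $r>0$, $c\ge1$ and $1\le s\le\kappa d/c$. There are a grid in $\R^d$ with $O(\log d)$-bit coordinates and an attack whose time and number of calls are polynomial in $d$. For $x$ uniform on the grid, and for every sketch obeying \eqref{eq:info} and every test, the attack outputs grid points $y^-,y^+$ with $\norm{y^--x}\le r$, $\norm{y^+-x}>cr$ and
\begin{equation}\label{eq:fail}
\Pr[y^-\text{ is rejected}]+\Pr[y^+\text{ is accepted}]\ge1-\gamma .
\end{equation}
\end{theorem}
\begin{proof}
We choose $A$ large in terms of $\gamma$, then an integer $B$ large in terms of $A$, and then $\kappa\le1/(AB^2)$. Thus $d\ge B^2\beta$. Let $q=d^8$ and $\tau_0=d^5$. Measure lengths in grid steps, and identify the grid with $\{0,\dots,q-1\}^d$ and with $\Gamma$. Let $\zeta$ be uniform on $\{0,\dots,2d-1\}^d$, drawn anew at each use, and put
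\[
\bar F(y)=\E_\zeta F(z,y+\zeta),\qquad p=\E\bar F(x+\xi_{\tau_0}).
\]
Then $\bar F$ changes by at most $1/(2d)$ per step, and $\norm\zeta\le2d^{3/2}$.

\emph{The near query.} Apply Lemma~\ref{lem:back} to $f=1-\bar F$ and set $y^-=x+a+\zeta$. This query is rejected with probability at least $1-p-3/A$. By Markov's inequality, except with probability $1/A$,
\begin{equation}\label{eq:r0}
\norm{a+\zeta}\le r_0:=C_1A^2d^2\sqrt s ,
\end{equation}
where $C_1$ is absolute. Choose the grid step to be a power of two for which $r_0\le r\le2r_0$ in grid units.

\emph{The far query.} Steer from $x$, using the score of $\bar F$ at scale $\tau_0$, along
\[
T=\tau_0\lfloor d/(B\beta)\rfloor\ge B\tau_0
\]
fresh instructions. Set $y^+=Y_T+\xi_{\tau_0}+\zeta$. By \eqref{eq:keep}, it is accepted with probability at least $p-2/A$. Its displacement from $x$ is $X+a'+\xi_{\tau_0}+\zeta$, where $X=\sum_tb_tg_t$ and $a'$ is the correction.

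As in Lemma~\ref{lem:back}, $|\delta|\le1$, so Lemma~\ref{lem:corr}(b) applies with $W\le2\beta T^2/\tau_0$. We have $W/d\le2T/B$ and $W^{1/4}\le2\sqrt T/d$. Also $\beta+\norm\zeta\le3\sqrt T/d$ and $\E\norm{\xi_{\tau_0}}\le\sqrt{T/B}$. Therefore
\[
\E\norm{a'+\xi_{\tau_0}+\zeta}\le C\sqrt{T/B}.
\]
The variable $\norm X^2$ has mean $T/2$ and variance $T/4+T(T-1)/(2d)$. By Chebyshev's inequality, $\norm X\ge\sqrt T/2$ except with probability $12/d$. For large $B$ it follows that, except with probability $1/A$, the displacement has length at least
\[
\frac{\sqrt T}4\ge\frac{d^3}{4\sqrt{2ABs}}\ge\frac{r}{8C_1A^2\sqrt{2AB}}\cdot\frac ds .
\]
This exceeds $cr$ once $\kappa$ is small.

\emph{Exceptional events.} Every coordinate of either displacement is at most $d^6$ in absolute value. Reduction modulo $q$ therefore affects the outputs with probability at most $2d^7/q\le1/A$. If it does, or if an output violates its distance requirement, replace $y^-$ by $x$, and replace $y^+$ by a grid point that differs from $x$ by $d^4$ in one coordinate. These are valid outputs, since $cr<\sqrt T\le d^3$. The replacements and the clipping of the tables change each probability by $O(1/A)$. On adding the two probabilities, $p$ cancels and the sum is at least $1-O(1/A)\ge1-\gamma$.
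\end{proof}
A test that ignores its input makes the sum in \eqref{eq:fail} equal to one, so on these two queries the sketch is nearly worthless. The factor $d/s$ is a product of two equal factors. The attack starts from noise of length about $\sqrt{\tau_0}$. It moves rejections inward by a factor $\sqrt{d/s}$, and it moves acceptances outward by the same factor.

\begin{theorem}[Every short Hamming sketch is broken]\label{thm:ham}
For each $\gamma\in(0,\frac12)$ there is $\kappa>0$ with the following property. Let $1\le r\le R\le(\frac12-\gamma)d$ be integers, let $1\le s\le\kappa r\ln(d/R)$, and let $x$ be uniform on $\{0,1\}^d$. For every sketch obeying \eqref{eq:info} and every test, a polynomial-time attack outputs $y^-$ within Hamming distance $r$ of $x$, and $y^+$ at distance more than $R$, such that \eqref{eq:fail} holds.
\end{theorem}
\begin{proof}
Take $q=2$, $f=F(z,\cdot)$ and $\tau=r$, and write $|\cdot|$ for Hamming weight. Steer from $x$ along fresh instructions. Set $y^-=x+\xi_r$ and $y^+=Y_T+\xi_r$, with independent copies of $\xi_r$ and with $T$ chosen below independently of the walk. Then $|y^--x|<r$. By \eqref{eq:keep}, the sum in \eqref{eq:fail} is at least $1-2/A$. It suffices to show that $|y^+-x|\le R$ has probability at most $2/(A\gamma)$. We then replace $y^+$ by the complement of $x$ on that event, account for clipping, and take $A=C/\gamma^2$. Put $\Lambda=(60Ae^{4A})^2$.

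\emph{Case $d/R<\Lambda$.} Here $s\le\kappa r\ln\Lambda$, so a small $\kappa$ makes $r/\beta$ and $d$ as large as we wish. Let $T=\lceil d\ln A\rceil$ and write $y^+-x=X+a$, where $X$ is the sum of all free steps, including $\xi_r$. Since $d-2|X|=\sum_i(-1)^{X_i}$,
\[
\E(d-2|X|)^2\le d+d^2(1-2/d)^T\le2d^2/A^2 .
\]
By Lemma~\ref{lem:corr}(a), $\E|a|\le T\sqrt{2\beta/r}\le d/A$. Thus $\E(d/2-|y^+-x|)_+\le2d/A$, and Markov's inequality gives the claim.

\emph{Case $d/R\ge\Lambda$.} Let $T$ be uniform on $\{0,\dots,d-1\}$, and take $\kappa\le1/(8A^2)$. Then $\beta\le A\kappa R\ln(d/R)\le d$. Evaluate $\delta$ at $Y_T$ with $g$ uniform. Telescoping $\beta\hat u$ over $d$ steps gives $\E\,\delta\sigma(\delta)\le\beta/d\le1$. Since $\delta\sigma(\delta)\ge\delta_+/2-1$, we get $\E\delta_+\le4$. By \eqref{eq:table}, $\E\delta\ge-4\beta/r$, so $\E\delta_-\le4+4\beta/r$.

Let $\alpha=\E_g\sigma(\delta)$ be the probability of moving from $Y_T$. Jensen's inequality gives $\alpha\ge\frac12\exp(-\E_g\delta_-)$. By Markov's inequality, except with probability $1/A$,
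\[
\alpha\ge\tfrac12e^{-4A(1+\beta/r)}\ge\alpha_0:=\tfrac12e^{-4A}\sqrt{R/d}.
\]
Let $\ell=|Y_T-x|$. A move toward $x$ has probability at most $\ell/d$. Since $1-e^{-1/R}\ge1/(2R)$ and $e^{1/R}-1\le2/R$, the conditional expected increase of $1-e^{-\ell/R}$ in one step is at least
\[
\frac{e^{-\ell/R}}R\Big(\frac\alpha2-\frac{5\ell}{2d}\Big).
\]
By telescoping, the mean of this quantity is at most $1/d$. Using $\ell e^{-\ell/R}\le R/e$, we obtain $\E\,\alpha e^{-\ell/R}\le4R/d$. Hence
\[
\Pr[\ell\le2R,\ \alpha\ge\alpha_0]\le\frac{4e^2R}{d\alpha_0}\le60e^{4A}\sqrt{R/d}\le\frac1A .
\]
Except with probability $2/A$, therefore, $|y^+-x|>2R-r\ge R$.
\end{proof}
For inputs fixed in advance, a short random sketch separates distance $r$ from distance $2r$, with a size that does not depend on $r$. Against an efficient attacker, $\Omega(r)$ bits are needed even to separate $r$ from $0.49d$.

Because only \eqref{eq:info} was used, compressing many centroids jointly does not help. A \emph{router of size $S\ge N$} is a stateless procedure that depends on $N$ centroids through $S$ bits, and may also use a key independent of them.

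\begin{corollary}[Routing tables]\label{cor:route}
Fix $\gamma\in(0,1)$.
(a) Let $N\le2^d$ and $S\le\kappa Nd/c$, and draw the centroids independently and uniformly from the grid of Theorem~\ref{thm:euclid} for $s=S/N$. Against any router that accepts or rejects, the attack achieves \eqref{eq:fail}. Here $y^-$ is within $r$ of a centroid and, except with probability $2^{-d}$, $y^+$ is farther than $cr$ from every centroid.
(b) Suppose that the router outputs a label in $\{1,\dots,N\}$. Draw the centroids independently from the discretized uniform law on $[0,1]^d$ defined in the proof, and let $i$ be uniform. A polynomial-time attack finds a query within distance $O_\gamma\big(\sqrt{(S/N)\ln d}\big)$ of centroid $i$ that receives label $i$ with probability at most $1/N+\gamma$.
\end{corollary}
\begin{proof}
Let $x_1,\dots,x_N$ be independent and uniform on $\Gamma$, and let $z$ be the key and the $S$ bits. For uniform $i$, independence gives
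\[
I(x_i;z,i)=\tfrac1N\textstyle\sum_jI(x_j;z)\le S/N=:s .
\]
So $(z,i)$ is a sketch of $x_i$ that obeys \eqref{eq:info}.

(a) Apply Theorem~\ref{thm:euclid}. In grid units, another centroid within $cr$ of $y^+$ would be within $2d^6$ of $x_i$ in every coordinate. This has probability at most $N(5/d^2)^d\le2^{-d}$.

(b) If $As>d$, or if $d$ is bounded in terms of $\gamma$, the allowed distance covers the cube and a fixed query suffices. Otherwise let $q=\lfloor d^2/\sqrt{A\ln d}\rfloor$. Fold $\Gamma$ into the cube by $\psi(y)_j=2\min(y_j,q-y_j)/q$, so that $\norm{\psi(y+a)-\psi(y)}\le2\norm a/q$. The centroids are $\psi(x_1),\dots,\psi(x_N)$. The test accepts $y$ when $\psi(y)$ receives label $i$.

The eigenvalue of $P$ at a frequency $k\in\Z^d\cap(-q/2,q/2]^d$ is
\[
1-\frac1{2d}\sum_j\Big(1-\cos\frac{2\pi k_j}q\Big)\in\big[0,e^{-4\norm k^2/(dq^2)}\big].
\]
For $t\ge\tau_0/A\ge dq^2\ln d$, the $t$-th powers of the eigenvalues with $k\neq0$ sum to at most $(1+3d^{-4})^d-1=O(d^{-3})$. Thus $\xi_{\tau_0}$ is within $O(1/A)$ of uniform on $\Gamma$ in total variation. Since $i$ is independent of $z$, the point $x_i+\xi_{\tau_0}+\zeta$ is accepted with probability at most $1/N+O(1/A)$.

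Construct $y^-$ as in Theorem~\ref{thm:euclid}; Lemma~\ref{lem:back} holds for this $q$ as well. Output $\psi(y^-)$, or $\psi(x_i)$ if \eqref{eq:r0} fails. The output receives label $i$ with probability at most $1/N+O(1/A)$. Its distance from centroid $i$ is at most $2r_0/q=O_\gamma(\sqrt{s\ln d})$.
\end{proof}
Part (b) is an algorithmic counterpart, for random centroids, of the law of robustness of Bubeck and Sellke \cite{bs}. That law shows that a small model cannot be smooth, and here the offending perturbation is found efficiently. It also measures the radius certified in \cite[Prop.~1]{dc}. Random centroids are at distance of order $\sqrt d$, so for a JL matrix of operator norm about $\sqrt{d/m}$ that radius has order $\sqrt m$. Up to logarithmic factors, no router storing $Nm$ short words can do better, even if security is required only against efficient senders.

\begin{corollary}[White-box streams]\label{cor:stream}
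There is $\kappa>0$ with the following property. Consider an algorithm with $1\le s\le\kappa d/c$ bits of memory that reads integer updates to $v\in\Z^d$ and should output a number in $[\nu,c\nu]$. Here $\nu$ is either $\norm v$ or the number of nonzero coordinates of $v$. The algorithm may use a public key or oracle. An attacker that sees the memory, and runs the algorithm polynomially many times, makes it fail with probability at least $2/5$ on a stream of $2d$ updates of $O(\log d)$ bits each.
\end{corollary}
\begin{proof}
Insert $x$, and let $z$ be the resulting memory together with the key. The test continues from a copy of $z$, inserts $-y$, and accepts if the output is at most $cr$. Take $\gamma=1/10$. For the norm use Theorem~\ref{thm:euclid} with $r=r_0$ and grid step one. For the count use Theorem~\ref{thm:ham} with $r=\lfloor d/(3c)\rfloor$ and $R=\lfloor d/3\rfloor$. Finish the real stream with $-y^-$ or $-y^+$, each with probability $\frac12$, and apply \eqref{eq:fail}.
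\end{proof}

\section{Why $d/c$: A Matching Sketch}\label{sec:why}
A hash cannot compare nearby points, but it can confirm a guess. The following sketch rounds $x$ to a center, gives the test enough information to list a few candidates for that center, and lets the hash select among them. It combines the idea of a secure sketch \cite{dors} with a random covering in the manner of Erd\H os and Rogers \cite{er}.

\begin{theorem}[The bounds are attained]\label{thm:upper}
Let $\mathcal H$ be a public random oracle with $\lambda$-bit values, and let $\mathcal X$ be a finite input domain. There are public sketches of size at most
\begin{align*}
&d\log_2\tfrac{c+1}{c-1}+\lambda+1&&\text{for }\mathcal X\subset\R^d,\ R=cr>r,\\
&r\log_2\tfrac{4ed}R+\lambda+1&&\text{for }\mathcal X=\{0,1\}^d,\ 1\le r\le R\le d,
\end{align*}
whose test accepts every pair within distance $r$ and makes $L=O(s+\ln|\mathcal X|)$ oracle queries, where $s$ is the size. An attacker with $Q$ oracle queries finds an accepted pair at distance more than $R$ with probability at most $(Q+L+1)^22^{-\lambda}$.
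\end{theorem}
\begin{proof}
Let $\rho=(R-r)/2$, rounded down in the Hamming case. Let $\vol(t)$ be the volume or cardinality of a ball of radius $t$, and put
\[
K=\lceil\vol(\rho+r)/\vol(\rho)\rceil,\qquad\mu=\ln(4|\mathcal X|).
\]
Draw centers from a Poisson process of intensity $\mu/\vol(\rho)$, and color them independently and uniformly with $K$ colors. A given ball of radius $\rho$ is empty with probability $1/(4|\mathcal X|)$. The number of centers of one color in a ball of radius $\rho+r$ is Poisson with mean at most $\mu$. It exceeds $L=3\mu+\ln K$ with probability at most $e^{2\mu-L}=1/(4K|\mathcal X|)$. By a union bound, we may fix and publish centers for which neither event occurs around any point of $\mathcal X$.

The digest of $x$ is the color of a center $w$ within $\rho$ of $x$, together with $\mathcal H(w)$. The test accepts $y$ if some center $w'$ of that color, within $\rho+r$ of $y$, has the same hash value. If $y$ is within $r$ of $x$, then $w'=w$ qualifies. If $y$ is farther than $R$, then $w'\ne w$, so acceptance exhibits a collision among at most $Q+L+1$ queries.

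In $\R^d$ the volume ratio is $((c+1)/(c-1))^d$. In the cube, $\vol(t)\le(2d/t)\vol(t-1)$ for $1\le t\le d$. Also $\rho+j\ge(\rho+r)j/r\ge Rj/(2r)$ for $1\le j\le r$. The ratio is therefore at most $(4dr/R)^r/r!\le(4ed/R)^r$.
\end{proof}
For $c\ge2$ the Euclidean size is $O(d/c)+\lambda$. The term $d/c$ is the logarithmic growth in volume of a ball of radius about $cr$ when it is thickened by $r$. Theorem~\ref{thm:euclid} says that no cryptographic device avoids paying for this growth. The sketch above makes few oracle queries, but its search for centers is not time-efficient. It shows that our lower bounds, which cover all sketches, are optimal in that generality.

\subsubsection*{Deployment path}
The model indicates what a sound system must change. One option is to draw the projection after the sender has committed to $y$, interactively or by the Fiat--Shamir method \cite{fs}, as is done in lattice-based proofs \cite{ghl}. The sketch is then no longer fixed before the query, and the usual JL bound applies to each attempt. A second option is to let the sender supply the full centroid and open it against a commitment, so that the test receives more than $z$ and $y$. A circuit that does neither, and decides from the query and a fixed table alone, needs $\Omega(Nd/c)$ bits of table for general centroids.

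\section{Comparison with Earlier Bounds}
Table~\ref{tab:sota} compares the results with the closest lower bounds. The attacks on linear sketches tolerate larger approximation factors than Theorem~\ref{thm:euclid} does. By Theorem~\ref{thm:upper} this difference is real, so nonlinearity and hashing do help, up to the limit $d/c$. Theorem~\ref{thm:ham} recovers the order $r\log(d/r)$ of \cite{fls} for robust hashing at $R=r$, and shows that it persists for every constant-factor gap. For streams, Ajtai \emph{et al.} \cite{ajtai} use lattice assumptions to count nonzero coordinates in sublinear memory with a polynomial approximation factor. Corollary~\ref{cor:stream} shows that saving a factor $c$ in memory always costs a factor $\Omega(c)$ in accuracy.

\begin{table}[tb]
\caption{Lower bounds for distance sketches. The last two rows are matched by Theorem~\ref{thm:upper}.}
\label{tab:sota}
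\centering\footnotesize\setlength{\tabcolsep}{3.2pt}
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Sketches & Attacker & Gap & Conclusion\\
\midrule
\cite{hw,glwyz} & linear & efficient & yes & attack on $\ell_2$\\
\cite{ajtai} & all (streams) & unbounded & yes & $\Omega(d)$\\
\cite{fls} & all & efficient & no & $\Omega(r\log(d/r))$\\
Theorem~\ref{thm:euclid} & all & efficient & yes & $\Omega(d/c)$\\
Theorem~\ref{thm:ham} & all & efficient & yes & $\Omega(r\log(d/R))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
JL compression cannot be combined with a fixed public test and an adversarial sender, whatever cryptographic assumptions are made. Up to constants and one hash value, a sound sketch needs $d/c$ bits in Euclidean space for $c\ge2$, and $r\log(d/R)$ bits in Hamming space, and these sizes suffice with a random oracle. Two questions remain. The attack uses a polynomial number of calls of high degree, which we have not optimized, and the least possible number would matter for rate-limited services with secret keys. We also do not know whether the Euclidean size $O(d/c)+\lambda$ can be reached, for all $c\ge2$, by a sketch that runs in polynomial time.

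\end{document}
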